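# Distribution-free parameter choice for jump-penalized estimation of scalar or circle-valued signals

Claude

*Autonomous unpublished manuscript*

Potts estimators fit a piecewise constant signal and charge a price $\gamma$ for each jump. A suitable $\gamma$ depends on the noise, which is usually unknown. We show that the estimates for two values of $\gamma$ already bound how much of the fit is noise. The observations are assumed independent, with a distribution that is piecewise constant in time and otherwise arbitrary. We treat unweighted least absolute values on the line and on the circle, and unweighted least squares in a Hilbert space. With probability $1-\alpha$, simultaneously for all sufficiently separated pairs of parameters, the number of false segments at the larger parameter is bounded in terms of the short segments and the additional jumps at the smaller one. In particular, an estimate has no false segment if it stays optimal while $\gamma$ grows by a factor $C\log(1/\alpha)$ and all its segments have length at least $C\log(1/\alpha)$. The constant $C$ is large, but it depends on neither the noise, the signal nor the sample size. Selecting the finest such estimate is a parameter choice that uses no knowledge of the noise. If no true segment is short, it finds the true number of jumps once their strength exceeds the noise level of the Potts functional by a factor of order $\log(1/\alpha)$.

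*Keywords:* circle-valued data; distribution-free inference; least absolute deviation; parameter choice; Potts estimator; regularization path.

## 1. Introduction

In many experiments the number of steps in a signal is itself the quantity of interest. An example is the stepwise rotation of the bacterial flagellar motor (Sowa *et al.*, 2005). A standard tool for finding steps in data $y\in X^N$ is the Potts estimator, which minimizes

$$
P_\gamma(x)=\gamma\,\|\nabla x\|_0+\sum\nolimits_{n=1}^N d(x_n,y_n)^p,\qquad x\in X^N .
$$

Here $\|\nabla x\|_0$ is the number of jumps of $x$. We consider three settings:

- **(a)** $X=\mathbb R$ and $p=1$;
- **(b)** $X=\mathbb T$, the circle with the arc length distance, and $p=1$;
- **(c)** $X$ a separable Hilbert space and $p=2$.

Our main interest is in (a) and (b). For these, Storath *et al.* (2017) compute minimizers for all $\gamma>0$ at once, and they name the choice of $\gamma$ as a problem for future research. The difficulty is that least absolute values are used when little is known about the noise. The parameter needed to suppress pure noise can be of order $\log N$ (Laplacian noise), $\sqrt N$ (uniform noise on the circle) or $N$ (Cauchy noise).

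We make a single assumption throughout. There are unknown indices $0=t_0<t_1<\dots<t_{J+1}=N$ such that $y_1,\dots,y_N$ are independent and have a common law $Q_j$ on each *true segment* $S_j=\{t_j+1,\dots,t_{j+1}\}$. The laws are arbitrary and need not be translates of one another.

The *segments* of a signal $x$ are the maximal intervals on which it is constant. Fix an integer $m\ge1$. We match segments of $x$ one-to-one with true segments, allowing a pair if the segment of $x$ contains an index within distance $m$ of the midpoint of its partner. The *number of false segments* $F_m(x)$ is the number of segments of $x$ left over by a largest matching. In particular,

$$\|\nabla x\|_0\le J+F_m(x).$$

Let $\sigma_m(x)$ be the number of indices that lie in segments of $x$ of length less than $m$. Our main result is the inequality

$$
F_m(x')\le C_*\Big[\sigma_m(x)+\frac{\gamma}{\gamma'}\big(\|\nabla x\|_0-\|\nabla x'\|_0\big)\Big],\tag{1}
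$$

where $C_*$ is an absolute constant. With probability at least $1-C_*e^{-m/C_*}$, it holds for all $\gamma'\ge C_*m\gamma>0$ and all minimizers $x$ of $P_\gamma$ and $x'$ of $P_{\gamma'}$. The right-hand side is observable. Thus false segments reveal themselves when the parameter is lowered: either short segments appear, or many new jumps do.

### 1.1 *Prior and related work*

Exact solvers for least absolute values Potts problems are due to Friedrich *et al.* (2008), Weinmann *et al.* (2015) and Storath *et al.* (2017). Consistency theorems for least squares, such as those of Yao (1988) and Boysen *et al.* (2009), assume light tails and a penalty adapted to them. Setting (c) includes kernel change-point detection (Arlot *et al.*, 2019). For bounded kernels, Garreau & Arlot (2018) identify a range of successful penalties, whose endpoints depend on the unknown signal.

The idea of trusting an estimate that is optimal over a long range of parameters is not new. It underlies the interval criteria of Kempe (2004) and Winkler *et al.* (2005), and the elbow criteria of Lavielle (2005) and Haynes *et al.* (2017). These are the closest predecessors of our rule. The slope heuristics of Birgé & Massart (2007), applied to change points by Lebarbier (2005), also reads the penalty off the path. Arlot (2019) surveys its theory and lists large model collections among the open problems. We know of no published finite-sample guarantee for such criteria that holds for all noise distributions.

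Cross-validation has been analysed by Zou *et al.* (2020) and Pein & Shah (2021). Theorem 3 of the latter gives consistency for least squares with sub-Gaussian errors. It requires $J(\log J)^2=o(\log\log\bar\ell)$ and a signal strength of larger order than $J\log^2\bar\ell$, where $\bar\ell$ is the largest segment length.

Overestimation can also be controlled by tests. Examples are the multiscale estimators of Frick *et al.* (2014) and Li *et al.* (2016), and the distribution-free quantile version of Jula Vanegas *et al.* (2022). Hore & Ramdas (2026) obtain distribution-free lower confidence bounds for $J$ from conformal $p$-values. Inequality (1) shows that the ordinary Potts path already contains such a certificate, without any test statistic, resampling or noise estimate.

Our proofs use several classical devices: the ghost sample of Vapnik & Chervonenkis (1971), the stopping argument of Hoffmann-Jørgensen (1974), the martingale of Serfling (1974), and a comparison of tails in the spirit of Burkholder & Gundy (1970).

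### 1.2 *Contributions*

We obtain three results: (i) inequality (1); (ii) a parameter choice with guarantees against over- and underestimation; and (iii) examples that mark the limits of these statements.

Regarding (i), Theorem 8 needs no moments, densities or unique medians, and no restriction on the number or the lengths of the true segments. A union bound over positions or parameters would introduce factors that grow with $N$. We avoid it by showing that, at every scale, a large noise fluctuation is much less likely than a group of small ones that force additional jumps.

Regarding (ii), the rule selects an estimate without false segments with probability $1-\alpha$ (Corollary 9). Suppose that all true segments have length at least a multiple of $\log(1/\alpha)$. Then the rule finds $J$ under a condition on the jumps that is stronger, by a factor of order $\log(1/\alpha)$, than one needed for any parameter to reproduce the true partition (Theorem 10). For sub-exponential noise with a well-separated median and fixed $\alpha$, this gives the order $\log N$ for the signal strength, for any number of jumps (Corollary 11).

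Regarding (iii), the order $\log(1/\alpha)$ cannot be improved in settings (a) and (b), and (1) fails in general metric spaces (Proposition 12).

We do not track the numerical value of $C_*$. The value that the proof would give is too large for direct practical use.

### 1.3 *Outline of the article*

Section 2 collects deterministic properties of minimizers. Section 3 leads to (1). The parameter choice is the subject of Section 4, and Section 5 contains the examples. All proofs are in the Appendix. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Deterministic properties of Potts estimates

### 2.1 *The regret of a constant value*

For an interval $A$ of indices and $u\in X$, let

$$
f_A(u)=\sum_{n\in A}d(u,y_n)^p,\qquad e_A(u)=f_A(u)-\min f_A,\qquad e_A^*(u)=\max_{B\subset A}e_B(u),
$$

where $B$ ranges over subintervals. We call $e_A(u)$ the *regret* of $u$ on $A$. Both $e_A(u)$ and $e_A^*(u)$ are subadditive under concatenation of intervals. The *noise level* of $A$ is

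$$W(A)=\min_u e^*_A(u).$$

It does not decrease when $A$ is enlarged. We write $j_x(A)$ for the number of jumps of $x$ between two indices of $A$.

**Lemma 1** Let $x$ minimize $P_\gamma$.

(i) If $I$ is a segment of $x$ with value $u$, then $e_I(u)=0$ and $e_I^*(u)\le2\gamma$.

(ii) Suppose that $A$ is partitioned into $g$ intervals $B$ with $e_B^*(\mu)\le t\le\gamma/4$ for a common $\mu\in X$. Then $j_x(A)\le2+4gt/\gamma$.

(iii) If $x'$ minimizes $P_{\gamma'}$ with $\gamma'>5\gamma$, then $\|\nabla x'\|_0\le\|\nabla x\|_0$, and $j_{x'}(A)\le j_x(A)+2$ for every interval $A$.

### 2.2 *Homogeneous intervals*

A low noise level limits the number of jumps in a true segment to two. To exclude false segments altogether, we need the regret of every value to accumulate at a nearly constant rate. Fix $\eta=1/400$. The *inhomogeneity* $H(A)$ is the smallest $Y\ge0$ such that

$$
\Big|e_B(u)-\frac{|B|}{|A|}\,e_A(u)\Big|\le\eta\,e_A(u)+Y\quad\text{for all }u\in X\text{ and all intervals }B\subset A.\tag{2}
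$$

We put $H(\emptyset)=0$.

**Lemma 2** (i) If $\mu$ minimizes $f_A$, then $W(A)\le e_A^*(\mu)\le\min\{H(A),3W(A)\}$.

(ii) In setting (c), $H(A)\le CW(A)$.

(iii) Let $A\subset A'$ be intervals with $|A'\setminus A|\le k$, and suppose that $d(y_n,y_{n'})^p\le t$ for all $n,n'\in A'$. Then $H(A')\le C(H(A)+kt)$.

The *centre* of an interval $\{a,\dots,b\}$ is the index $\lfloor(a+b)/2\rfloor$.

**Lemma 3** Let $\{1,\dots,N\}$ be partitioned into intervals, and let $x$ minimize $P_\gamma$. A segment of $x$ that meets only parts $S$ with $H(S)\le\eta\gamma$ contains the centre of some part.

## 3. Bounding the number of false segments

### 3.1 *The noise level controls the inhomogeneity*

For least absolute values, we replace Lemma 2(ii) by a comparison of distributions.

**Proposition 4** Let the observations on $A$ be independent and identically distributed. In each of the settings (a)–(c), and for every $\tau>0$,

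$$\mathbb P\big(H(A)>C\tau\big)\le C\,\mathbb P\big(W(A)>\tau\big).$$

The comparison holds however small the right-hand side is. This is what makes our constants independent of $J$. The geometric fact behind it is that a point of the line or the circle has only two sides.

### 3.2 *Large fluctuations come with many jumps*

A *$\tau$-block* is an interval on which the observations are i.i.d. from a law $Q$ whose support has diameter at most $\tau^{1/p}$. Let $\mu_Q$ be a minimizer of $u\mapsto\int d(u,y)^p\,Q(dy)$. Let $w_n$ be the probability that $W>\tau$ for $n$ independent observations from $Q$.

**Lemma 5** There is an absolute constant $C_1\ge2$ such that every $\tau$-block $A$ of length $n$ satisfies $\mathbb P\big(e_A^*(\mu_Q)>C_1\tau\big)\le C_1w_{2n}$.

We attach three quantities to a $\tau$-block $A$:

- $G(A)$ is the largest number of disjoint intervals $B\subset A$ with $e_B(\mu_Q)>C_1\tau$;
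- $V(A)=G(A)+H(A)/\tau$;
- $K(A)$ is the smallest number of intervals with $W\le\tau$ that partition $A$.

The quantity $V$ bounds the harm that noise can do at a large parameter. The quantity $K$ counts the segments that it forces at a small one.

**Proposition 6** There are absolute constants $\lambda>0$ and $C_0\ge1$ with the following property. For finitely many independent $\tau$-blocks $A$, put

$$
\mathcal V=\sum_A\big(V(A)-C_0\big)_+,\qquad \mathcal K=\sum_A\big(K(A)-7\big)_+,\qquad H_{\max}=\max_AH(A).
$$

Then, for all $L\ge0$,

$$
\mathbb P\big(\mathcal V>\mathcal K/\lambda+L\big)\le e^{-\lambda L}\,\mathbb E\,\psi(H_{\max}/\tau),
$$

where $\psi(z)=\min\{1,C_0/z\}$ for $z>1$ and $\psi(z)=0$ otherwise.

The factor $\psi$ allows us to sum over all scales, because

$$\sum_{\tau\in2^{\mathbb Z}}\psi(z/\tau)\le\log_2C_0+3\quad\text{for every }z\ge0.\tag{3}$$

### 3.3 *Outliers*

Outliers produce short segments in Potts estimates with unbounded loss; see Fearnhead & Rigaill (2019). We use this effect to count them.

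Let $\nu_j$ be a geometric median of $Q_j$, that is, a minimizer of $u\mapsto\int\big(d(u,y)-d(u_0,y)\big)Q_j(dy)$ for a fixed $u_0$. It exists in all three settings, without moment assumptions. Given an integer $h\ge1$, the *core* of $S_j$ is $\{n:t_j+h<n\le t_{j+1}-h\}$. For $n$ in this core, let $\rho_n=d(y_n,\nu_j)$. We call $n$ *exposed* if there are indices $n-h\le n'<n<n''\le n+h$ such that $d(y_n,y_{n'})$ and $d(y_n,y_{n''})$ are both at least $\rho_n/4$.

**Lemma 7** With probability at least $1-Ce^{-ch}$, for every $r\ge0$ at least half of the core indices with $\rho_n>r$ are exposed.

### 3.4 *The main inequality*

Once the positions of the outliers are fixed, the cores fall into independent blocks. Proposition 6 applies to these, and the lemmas of Section 2 turn its conclusion into a statement about minimizers.

**Theorem 8** There is an absolute constant $C_*\ge1$ such that the following holds in each of the settings (a)–(c). Let the observations be independent, and identically distributed on each true segment, and let $m\ge1$. With probability at least $1-C_*e^{-m/C_*}$, inequality (1) holds for all $\gamma>0$, all $\gamma'\ge C_*m\gamma$, all minimizers $x$ of $P_\gamma$ and all minimizers $x'$ of $P_{\gamma'}$.

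Since the statement is simultaneous, both parameters may be chosen after inspecting the data. For instance, one may take the finest estimate for which (1) certifies a prescribed proportion of false segments.

## 4. Choosing the parameter

### 4.1 *Persistent estimates*

Given $\alpha\in(0,1/2]$, put

$$m=\lceil C_*\log(C_*/\alpha)\rceil,\qquad R=C_*m,$$

and assume $N\ge m$. We call $x$ *persistent* if all its segments have length at least $m$ and it minimizes $P_\gamma$ for all $\gamma$ in some interval $[\gamma_0,R\gamma_0]$ with $\gamma_0>0$.

The function $\gamma\mapsto\min P_\gamma$ is concave and piecewise affine. A minimizer at an interior point of an affine piece is a minimizer on the whole piece. Our rule is:

> Compute one such minimizer for each affine piece. Among the persistent ones, return the estimate $\hat x$ with the most jumps.

A constant minimizer is persistent, so $\hat x$ exists. In settings (a) and (b), the algorithm of Storath *et al.* (2017, Theorem 8) supplies the input. Taking $x=x'$ in Theorem 8 gives the following.

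**Corollary 9** With probability at least $1-\alpha$, no persistent estimate has a false segment. On this event $\|\nabla\hat x\|_0\le J$, with equality whenever one of the computed minimizers has $J$ jumps and is persistent.

### 4.2 *Recovery of all jumps*

We measure the noise level and the strength of the weakest jump by

$$
W_{\max}=\max_jW(S_j),\qquad g_{\min}=\min_{1\le j\le J}\ \min_u\big(e_{S_{j-1}}(u)+e_{S_j}(u)\big),
$$

with $g_{\min}=\infty$ if $J=0$. Thus $g_{\min}$ is the smallest increase of the data term caused by merging two neighbouring true segments. If a minimizer of $P_\gamma$ has exactly the true segments, then $W_{\max}/2\le\gamma\le g_{\min}$. No parameter can therefore reproduce the true partition unless $g_{\min}\ge W_{\max}/2$. For finding the number of jumps, an additional factor of order $m$ suffices.

**Theorem 10** Suppose that all true segments have length at least $2m$. Let $\tau>0$ and $\beta\in(0,1/2]$ satisfy

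$$\mathbb P(W_{\max}>\tau)\le\beta,\qquad \mathbb P(g_{\min}\le Cm\tau)\le\beta .$$

Then, with probability at least $1-\alpha-C\beta$, the estimate $\hat x$ has exactly $J$ jumps, and the $j$th of them lies between $t_j-|S_{j-1}|/4$ and $t_j+|S_j|/4$.

For very heavy tails, $W_{\max}$ is governed by the largest outlier. Corollary 9 remains valid in that case, but Theorem 10 then requires strong jumps. For lighter tails the condition takes a familiar form. We write $|u|=d(u,0)$.

**Corollary 11** In setting (a) or (b), let $y_n=\bar y_n+\varepsilon_n$, where $\bar y$ is constant on the true segments and has jump heights $\delta_j$. Let the $\varepsilon_n$ be i.i.d., and suppose that for some $b>0$ and $\kappa\in(0,1]$,

$$
\mathbb E\,e^{|\varepsilon_1|/b}\le2,\qquad \mathbb E\big[d(u,\varepsilon_1)-|\varepsilon_1|\big]\ge\kappa\min\{|u|,|u|^2/b\}\quad\text{for all }u .
$$

If all true segments have length at least $2m$ and

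$$
\min\{|S_{j-1}|,|S_j|\}\cdot\min\{\delta_j/b,\ \delta_j^2/b^2\}\ge C\kappa^{-2}m\log N\quad\text{for }j=1,\dots,J,
$$

then the conclusion of Theorem 10 holds with probability at least $1-\alpha-C/N$.

Gaussian and Laplacian noise and their wrapped versions satisfy the assumptions for suitable $b$ and $\kappa$. The rule knows neither number. For fixed $\alpha$, the order $\log N$ cannot be improved in general, because it is needed to detect a single short segment in Gaussian noise (Chan & Walther, 2013).

## 5. Limits of the method

In the next statement, $m\ge1$ and $R\ge1$ are arbitrary in the definition of persistence. The data are i.i.d., so every non-constant estimate has a false segment.

**Proposition 12** (i) In settings (a)–(c), there are i.i.d. data for which a non-constant persistent estimate exists with probability at least $4^{-m}$.

(ii) In settings (a) and (b), there are i.i.d. data for which this probability is at least $e^{-CR}$.

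(iii) For $p=1$, there are finite metric spaces and i.i.d. data for which this probability is arbitrarily close to one.

Hence, in settings (a) and (b), both $m$ and $R$ must be at least of order $\log(1/\alpha)$ in Corollary 9. Part (iii) shows that some restriction on the geometry of $X$ is necessary.

## 6. Conclusion

For independent data with piecewise constant distribution, the Potts path bounds its own number of false segments, with constants that are the same for all signals and all noise laws. This gives a parameter choice for least absolute values estimation on the line and the circle, and for least squares in Hilbert spaces. It also gives a finite-sample justification for a version of the interval criteria used in practice. Finding the smallest admissible constants remains open, as does the extension to weighted or dependent observations.

## References

Arlot, S. (2019) Minimal penalties and the slope heuristics: a survey. *J. Soc. Fr. Stat.*, **160**(3), 1–106.

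Arlot, S., Celisse, A. & Harchaoui, Z. (2019) A kernel multiple change-point algorithm via model selection. *J. Mach. Learn. Res.*, **20**(162), 1–56.

Birgé, L. & Massart, P. (2007) Minimal penalties for Gaussian model selection. *Probab. Theory Relat. Fields*, **138**, 33–73.

Boysen, L., Kempe, A., Liebscher, V., Munk, A. & Wittich, O. (2009) Consistencies and rates of convergence of jump-penalized least squares estimators. *Ann. Stat.*, **37**, 157–183.

Burkholder, D. & Gundy, R. (1970) Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.*, **124**, 249–304.

Chan, H. P. & Walther, G. (2013) Detection with the scan and the average likelihood ratio. *Stat. Sin.*, **23**, 409–428.

Fearnhead, P. & Rigaill, G. (2019) Changepoint detection in the presence of outliers. *J. Am. Stat. Assoc.*, **114**, 169–183.

Frick, K., Munk, A. & Sieling, H. (2014) Multiscale change point inference. *J. R. Stat. Soc. B*, **76**, 495–580.

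Friedrich, F., Kempe, A., Liebscher, V. & Winkler, G. (2008) Complexity penalized M-estimation: fast computation. *J. Comput. Graph. Stat.*, **17**, 201–224.

Garreau, D. & Arlot, S. (2018) Consistent change-point detection with kernels. *Electron. J. Stat.*, **12**, 4440–4486.

Haynes, K., Eckley, I. & Fearnhead, P. (2017) Computationally efficient changepoint detection for a range of penalties. *J. Comput. Graph. Stat.*, **26**, 134–143.

Hoffmann-Jørgensen, J. (1974) Sums of independent Banach space valued random variables. *Studia Math.*, **52**, 159–186.

Hore, R. & Ramdas, A. (2026) Distribution-free inference on the number of changepoints. arXiv:2609.08234.

Jula Vanegas, L., Behr, M. & Munk, A. (2022) Multiscale quantile segmentation. *J. Am. Stat. Assoc.*, **117**, 1384–1397.

Kempe, A. (2004) *Statistical Analysis of Discontinuous Phenomena with Potts Functionals*. Dissertation, Ludwig-Maximilians-Universität München.

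Lavielle, M. (2005) Using penalized contrasts for the change-point problem. *Signal Process.*, **85**, 1501–1510.

Lebarbier, É. (2005) Detecting multiple change-points in the mean of Gaussian process by model selection. *Signal Process.*, **85**, 717–736.

Li, H., Munk, A. & Sieling, H. (2016) FDR-control in multiscale change-point segmentation. *Electron. J. Stat.*, **10**, 918–959.

Pein, F. & Shah, R. (2021) Cross-validation for change-point regression: pitfalls and solutions. arXiv:2112.03220.

Serfling, R. (1974) Probability inequalities for the sum in sampling without replacement. *Ann. Stat.*, **2**, 39–48.

Sowa, Y., Rowe, A., Leake, M., Yakushi, T., Homma, M., Ishijima, A. & Berry, R. (2005) Direct observation of steps in rotation of the bacterial flagellar motor. *Nature*, **437**, 916–919.

Storath, M., Weinmann, A. & Unser, M. (2017) Jump-penalized least absolute values estimation of scalar or circle-valued signals. *Inf. Inference*, **6**, 225–245.

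Vapnik, V. & Chervonenkis, A. (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, **16**, 264–280.

Weinmann, A., Storath, M. & Demaret, L. (2015) The $L^1$-Potts functional for robust jump-sparse reconstruction. *SIAM J. Numer. Anal.*, **53**, 644–673.

Winkler, G., Wittich, O., Liebscher, V. & Kempe, A. (2005) Don't shed tears over breaks. *Jahresber. Dtsch. Math.-Ver.*, **107**, 57–87.

Yao, Y.-C. (1988) Estimating the number of change-points via Schwarz' criterion. *Stat. Probab. Lett.*, **6**, 181–189.

Zou, C., Wang, G. & Li, R. (2020) Consistent selection of the number of change-points via sample-splitting. *Ann. Stat.*, **48**, 413–439.

## Appendix. Proofs

*Proof of Lemma 1.* (i) Changing the value on $I$ adds no jump. Changing it on a subinterval adds at most two.

(ii) We may assume $j_x(A)\ge1$. The interval $A$ contains $q=\lfloor(j_x(A)-1)/2\rfloor$ disjoint pairs $I,I'$ of neighbouring segments. Giving both members of a pair the value $\mu$ removes a jump, so $e_I(\mu)+e_{I'}(\mu)\ge\gamma$. The $2q$ segments and the $g$ intervals have at most $g+2q$ non-empty intersections. By subadditivity, $q\gamma\le(g+2q)t$. Hence $q\le2gt/\gamma$, and $j_x(A)\le2q+2$.

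(iii) The first claim follows by adding $P_\gamma(x)\le P_\gamma(x')$ and $P_{\gamma'}(x')\le P_{\gamma'}(x)$. For the second, exchange $x$ and $x'$ on $A$. This preserves the sum of the two data terms. With $k=j_{x'}(A)-j_x(A)$, optimality gives $0\le\gamma(k+2)+\gamma'(2-k)$. Thus $k\le2(\gamma'+\gamma)/(\gamma'-\gamma)<3$. □

*Proof of Lemma 2.* (i) Taking $u=\mu$ in (2) gives $e_A^*(\mu)\le H(A)$. Let $u$ attain $W(A)$. A subinterval $B$ and its complement split $A$ into at most three intervals. Since $f_A(\mu)\le f_A(u)$, the regrets of $\mu$ on these sum to at most those of $u$. So $e_B(\mu)\le3W(A)$.

(ii) Let $\mu$ and $\mu_B$ be the means on $A$ and on $B$. Then $e_B(u)=|B|\,\|u-\mu_B\|^2$, and the left-hand side of (2) is at most

$$2|B|\,\|u-\mu\|\,\|\mu-\mu_B\|+e_B(\mu)\le\eta\,e_A(u)+(1+1/\eta)\,e_B(\mu).$$

Now use (i).

(iii) If $A$ is empty, replace it by a single index of $A'$, for which $H=0$. Let $\mu$ minimize $f_A$. Then $d(\mu,y_n)^p\le2t$ on $A'$. For $p=1$ this holds because $f_A(\mu)\le|A|t$, and for $p=2$ because $\mu$ is the mean. Hence

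$$e_{A'}^*(\mu)\le Y:=H(A)+2kt .$$

In setting (c) the claim now follows from (ii).

Let $p=1$ and fix $u$. The numbers $z_n=d(u,y_n)-d(\mu,y_n)$ have average $a=e_A(u)/|A|$ on $A$, and $|z_n-a|\le2t$ on $A'$. Moreover $\sum_Bz_n=e_B(u)-e_B(\mu)$. For an interval $B\subset A'$, applying (2) to $B\cap A$ gives

$$\big|e_B(u)-|B|a\big|\le\eta|A'|a+3Y .$$

Since $\sum_Az_n=|A|a$, we also have $\big|e_{A'}(u)-|A'|a\big|\le2Y$. Together these give $H(A')\le6Y$. □

*Proof of Lemma 3.* Let $S$ be a part with $H(S)\le\eta\gamma$. Call its non-empty intersections with segments of $x$ *pieces*. By Lemmas 2(i) and 1(ii), there are at most three. If a piece $B$ with value $u$ has relative length $\beta=|B|/|S|\ge1/4$, then (2) and $e_B(u)\le2\gamma$ give

$$e_S(u)\le9\gamma.\tag{A.1}$$

Let $A$ be a piece adjacent to such a $B$, with value $v$ and relative length $\theta$. We claim that

$$f_A(u)-f_A(v)\le\gamma/4.\tag{A.2}$$

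Replacing $u$ by $v$ on $B$ does not increase the number of jumps, so $e_B(v)\ge e_B(u)$. By (2),

$$(\beta+\eta)e_S(v)\ge(\beta-\eta)e_S(u)-2\eta\gamma .$$

With (A.1), this gives $e_S(v)\ge e_S(u)-80\eta\gamma$. Using (2) and $e_A(v)\ge0$, we obtain

$$e_A(v)\ge(\theta-\eta)_+e_S(v)-\eta\gamma\ge(\theta-\eta)e_S(u)-81\eta\gamma .$$

On the other hand, $e_A(u)\le(\theta+\eta)e_S(u)+\eta\gamma$. The difference is at most $100\eta\gamma=\gamma/4$, which proves (A.2).

Now let $A$ be a piece that misses the centre of $S$, and let $B$ be its neighbour on the side of the centre. The one or two pieces on that side cover at least half of $S$. If $|B|<|S|/4$, then $B$ is a whole segment, and its other neighbour has length at least $|S|/4$. By (A.2), giving $B$ the value of that neighbour would lower $P_\gamma$. So $|B|\ge|S|/4$, and $A$ can be given the value of $B$ at a cost of at most $\gamma/4$ in the data term.

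Finally, suppose that a segment $I$ as in the lemma contains no centre. Then it consists of one piece, or of the last piece of one part and the first piece of the next. Give each piece the value of its neighbour on the side of the centre. This removes at least one jump and costs at most $\gamma/2$, a contradiction. □

We next record two standard facts.

**(F1)** *Let $Z$ be a sum of independent centred variables bounded in absolute value by $b$, with variance $s^2\ge b^2>0$. Then $\mathbb P(Z>s/8)\ge1/64$.*

Indeed, $\mathbb EZ^4\le4s^4$, so Hölder's inequality gives $\mathbb E|Z|\ge s/2$. Then $s/4\le\mathbb EZ_+\le s/8+s\,\mathbb P(Z>s/8)^{1/2}$.

**(F2)** *Let $z\in\mathbb R^n$ have average $\bar z$, and let $\pi$ be a uniform random permutation. Put $D[z]=\max_B\big|\sum_{i\in B}(z_{\pi(i)}-\bar z)\big|$, where $B$ ranges over intervals. Then $\|D[z]\|_{L^q}\le C\sqrt q\,\|z\|_2$ for all $q\ge2$.*

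To see this, assume $\bar z=0$. Let $Z_k$ be the partial sums and $l=\lfloor n/2\rfloor$. By reversal of the order, it suffices to bound $\max_{k\le l}|Z_k|$. The sequence $Z_k/(n-k)$ is a martingale, so Doob's inequality bounds the $L^q$ norm of this maximum by $4\|Z_l\|_{L^q}$. Up to a single entry of $z$, the variable $2Z_l$ equals $\sum_{i\le l}(z_{\pi(i)}-z_{\pi(l+i)})$. Given the unordered pairs, this is a Rademacher sum, and Khintchine's inequality applies.

*Proof of Proposition 4.* Setting (c) is covered by Lemma 2(ii). In settings (a) and (b), rescale the metric so that $\tau=1$; the circumference of the circle will play no role. A *side* of a point is a closed half-line or half-circle that starts there.

We condition on the multiset of the $n=|A|$ observations, so that only their order is random. It suffices to prove the conditional inequality. This is trivial if $\mathbb P(W>1)>e^{-5}$. Otherwise, let $\xi\ge5$ be any number with $\mathbb P(W>1)\le e^{-\xi}$. We show that $\mathbb P(H>C)\le Ce^{-\xi}$, which proves the claim.

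Since $W\le1$ is possible, the data have diameter at most $2$. Fix a minimizer $\mu$ of $f_A$. It lies within distance $4$ of all data. Put

$$z^u_i=d(u,y_i)-d(\mu,y_i),\qquad Z_u(B)=\sum_{i\in B}z_i^u,\qquad a_u=Z_u(A)=e_A(u).$$

On the event $W\le1$ we have $e_A^*(\mu)\le3$. Therefore

$$\mathbb P\big(Z_u(B)<-3\text{ for some }u\text{ and some interval }B\big)\le e^{-\xi}.\tag{A.3}$$

As $e_B(u)=Z_u(B)+e_B(\mu)$, it remains to show that, with probability at least $1-Ce^{-\xi}$,

$$D[z^u]\le\eta a_u+C\quad\text{for all }u.\tag{A.4}$$

*Step 1: most data are close to $\mu$.* Let $\kappa=\eta/8$ and $r=28/(\kappa\min\{\xi,n\})$. We claim that at most $\kappa n$ observations are farther than $r$ from $\mu$.

Otherwise $r<4$, and at least $\kappa n/2$ of them lie on one side of $\mu$. Let $u$ be the point on that side at distance $r$ from $\mu$. Each of these observations has $z_i^u=-r$. Put $k=\lfloor3/r\rfloor+1$, so that $k\le7/r=\kappa\min\{\xi,n\}/4$. The first $k$ positions are all occupied by such observations with probability at least $(\kappa/4)^k>e^{-\xi}$. This contradicts (A.3).

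*Step 2: distant values.* Let $b=r/\kappa$, and suppose that $\delta=d(u,\mu)\ge b$. The numbers $\delta-z_i^u$ are non-negative, and by Step 1 their sum is at most $4\kappa\delta n$. Hence $D[z^u]\le4\kappa\delta n$ and $a_u\ge(1-4\kappa)\delta n$. So (A.4) holds surely for these $u$.

Let $U=\{u:d(u,\mu)<b\}$. If $\xi\ge n$, then $D[z^u]\le2bn\le C$ on $U$, and we are done. From now on $\xi<n$, so that $b=C/\xi$.

*Step 3: a variance bound.* We claim that, for a large absolute constant $C_2$,

$$\|z^u\|_2^2\le C_2(1+a_u)/\xi\quad\text{for all }u\in U.\tag{A.5}$$

Select each observation independently with probability $\theta=1/(2(1+a_u))$, and let $Z$ be the sum of the selected $z^u_i$. Given its size, the selected set is distributed like the content of an initial interval. Hence $\mathbb P(Z<-3)\le e^{-\xi}$ by (A.3). Also $\mathbb EZ\le1/2$.

Let $k=\lfloor\xi/5\rfloor$ and $s=\max\{b,32/k\}\le C/\xi$. If (A.5) fails, then $\operatorname{Var}Z>C_2/(4\xi)\ge2ks^2$. Each centred summand is bounded by $b\le s$. We can therefore partition the summands into $k$ groups, each of variance at least $s^2$. By (F1), all $k$ centred group sums are below $-s/8$ with probability at least $64^{-k}>e^{-\xi}$. In that case $Z<1/2-ks/8<-3$, a contradiction.

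*Step 4: uniformity in $u$.* For $k\ge0$, let

$$U_k=\{u\in U:2^k\le1+a_u<2^{k+1}\},\qquad s_k^2=C_22^{k+1}/\xi,\qquad \epsilon_k=s_k\sqrt{2/n}.$$

For $u,u'\in U_k$, (A.5) provides an observation $y_i$ with $|z_i^u|,|z_i^{u'}|\le\epsilon_k$. The distances from $y_i$ to $\mu$, $u$ and $u'$ then differ by at most $2\epsilon_k$. Two of these three points lie on the same side of $y_i$, so they are within $2\epsilon_k$ of each other.

If $U_k$ has a point farther than $2\epsilon_k$ from $\mu$, call it $u_k$; otherwise let $u_k=\mu$. By the preceding argument, $U_k$ is contained in the set $T_k$ of points within $2\epsilon_k$ of $\mu$ or $u_k$. This set has length at most $8\epsilon_k$.

Let $g^t$ be the vector of the derivatives $\partial_td(t,y_i)$. For almost every $t$ its entries are $\pm1$. Since $D$ is a seminorm and $z^\mu=0$,

$$\sup_{u\in U_k}D[z^u]\le D[z^{u_k}]+\int_{T_k}D[g^t]\,dt .$$

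By (F2) and Minkowski's inequality, the right-hand side has $L^q$ norm at most $C\sqrt q\,s_k$ for all $q\ge2$. Hence it exceeds $\eta2^k+C_3$ with probability at most

$$C\exp\big(-c\,\xi\,2^{-k}(\eta2^k+C_3)^2\big)\le C\exp\big(-c\,\eta^22^k\xi-2c\,\eta\,C_3\,\xi\big).$$

For a large absolute constant $C_3$, the sum over $k$ is at most $Ce^{-\xi}$. This proves (A.4). □

*Proof of Lemma 5.* Append an independent copy $A'$ of the block, and let $S=A\cup A'$. Put $Y=C\tau$, with the constant of Proposition 4. If $H(S)\le Y$, then (2) gives

$$e_S^*(u)\le6\min\{e_A(u),e_{A'}(u)\}+7Y\quad\text{for all }u.\tag{A.6}$$

Let $\hat\mu$ minimize $f_A$. As in the proof of Lemma 2(iii), both $d(\hat\mu,\cdot)^p$ and $d(\mu_Q,\cdot)^p$ are at most $2\tau$ on the support of $Q$. Given the data on $A$, the variable $Z=f_{A'}(\hat\mu)-f_{A'}(\mu_Q)$ is thus a sum of i.i.d. terms that are bounded by $2\tau$ and have non-negative mean. So $Z\ge-8\tau$ with conditional probability at least $1/64$. This follows from (F1) if $\operatorname{Var}Z\ge16\tau^2$, and from Chebyshev's inequality otherwise.

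Suppose that $Z\ge-8\tau$ and $H(S)\le Y$. By (A.6), $e_S^*(\hat\mu)\le7Y$, and so $e_{A'}(\mu_Q)\le7Y+8\tau$. A second use of (A.6) gives $e_A^*(\mu_Q)\le49Y+48\tau$. Consequently,

$$\tfrac1{64}\,\mathbb P\big(e_A^*(\mu_Q)>49Y+48\tau\big)\le\mathbb P\big(H(S)>Y\big)\le Cw_{2n}.\qquad\square$$

*Proof of Proposition 6.* We first consider a single block of length $n$.

*Step 1: tail bounds.* Scan the block from the left. Close an interval as soon as its value of $e^*(\mu_Q)$ exceeds $C_1\tau$, and then start a new one. This greedy procedure closes exactly $G$ intervals. Since one observation contributes at most $2\tau$,

$$\text{the block splits into at most }G+1\text{ intervals with }e^*(\mu_Q)\le(C_1+2)\tau.\tag{A.7}$$

In particular $W\le(G+1)(C_1+2)\tau$. Proposition 4, applied at the level $(v+1)(C_1+2)\tau$, gives

$$\mathbb P\big(V>C(v+1)\big)\le C\,\mathbb P(G>v)\quad\text{for all }v\ge0.\tag{A.8}$$

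The closing times are stopping times. By Lemma 5, a window $B$ of length at most $l$ therefore satisfies

$$\mathbb P\big(G(B)\ge k\big)\le(C_1w_{2l})^k.\tag{A.9}$$

If the block is cut into $M$ windows $B_i$, then $G\le M-1+\sum_iG(B_i)$. Finally, $K-1$ is at least the size of any family of disjoint windows with $W>\tau$.

*Step 2: the estimate for one block.* Put

$$T=\exp\big(\lambda(V-C_0)_+-(K-7)_+\big),\qquad \varphi=\mathbb E\big[\psi(H/\tau);\,K>7\big].$$

Note that $K>7$ implies $H\ge W>\tau$. Hence $\psi(H/\tau)=1$ on $\{K>7,\ V\le C_0\}$. We show that, if $\lambda$ is chosen small and then $C_0$ large,

$$\mathbb E[T;\,V>C_0]\le\varphi/2.\tag{A.10}$$

If $n<14$, then $G\le13$, so $V$ is bounded by (A.8) and the left-hand side vanishes. Otherwise, let $w_*=C_1^{-2}\le1/4$, and let $l$ be the largest integer with $l\le n/14$ and $w_{2l}\le w_*$. The bound on the diameter gives $w_2=0$, so $l\ge1$. Write $w=w_{2l}$, and note that $C_1w\le w^{1/2}$. Cut the block into $M=\lceil n/l\rceil$ windows of length at most $l$.

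*Case 1: $l=\lfloor n/14\rfloor$.* Here $M\le28$. By (A.8) and (A.9), $\mathbb P(V>Ck)\le Cw^{k/2}$ for all integers $k\ge1$. Since $w\le1/4$, for small $\lambda$ and large $C_0$ this gives

$$\mathbb E[e^{\lambda V};\,V>C_0]\le w^7/4.$$

The block contains seven disjoint windows of length $2l$, so $\mathbb P(K>7)\ge w^7$. Hence $\varphi\ge\mathbb P(K>7,\,V\le C_0)\ge w^7/2$, and (A.10) follows.

*Case 2: $l<\lfloor n/14\rfloor$.* Here $w_{2l+2}>w_*$. The block contains $M'\ge\max\{7,M/5\}$ disjoint windows of length $2l+2$. So $K-1$ dominates a binomial variable with parameters $M'$ and $w_*$. It follows that

$$\mathbb P(K>7)\ge w_*^7,\qquad \mathbb E\,e^{-2(K-7)_+}\le Ce^{-cM}.$$

The variables $G(B_i)$ are independent and satisfy $\mathbb P(G(B_i)\ge k)\le2^{-k}$. With (A.8), this gives $\mathbb E\,e^{cV}\le e^{CM}$. By Jensen's inequality, $\mathbb EV\le CM$, and $\mathbb E\,e^{2\lambda V}\le e^{C\lambda M}$ for small $\lambda$. For small $\lambda$, the Cauchy–Schwarz inequality now yields

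$$\mathbb E[T;\,V>C_0]\le Ce^{-\lambda C_0}e^{-cM}.$$

By Markov's inequality, the event $\{K>7,\ V\le CM\}$ has probability at least $w_*^7/2$ for a suitable $C$. Hence $\varphi\ge c/M$. None of these constants depends on $C_0$, so (A.10) holds for large $C_0$.

*Step 3: several blocks.* Call a block *calm* if $V\le C_0$ and $K\le7$, and let $\chi$ be the probability of this event. On it $T=1$. By (A.10),

$$\mathbb ET\le\chi+\varphi/e+\varphi/2\le\chi+\varphi.$$

If $\mathcal V>\mathcal K/\lambda+L$, then $\prod_AT_A>e^{\lambda L}$ and some block is not calm. By independence and Markov's inequality, the probability of this event is at most

$$e^{-\lambda L}\Big(\prod_A(\chi_A+\varphi_A)-\prod_A\chi_A\Big).$$

The bracket is the expectation of

$$\prod_A\big(1_{\{A\text{ calm}\}}+\psi(H(A)/\tau)1_{\{K(A)>7\}}\big)-\prod_A1_{\{A\text{ calm}\}}.$$

This variable vanishes unless some block has $K>7$, and then $H_{\max}>\tau$. All factors are at most one, and in that case the factor of a block attaining $H_{\max}$ is at most $\psi(H_{\max}/\tau)$. This proves the proposition. □

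*Proof of Lemma 7.* Let $v\in X$ with $\delta=d(v,\nu_j)>0$, and let $q=Q_j\{y:d(v,y)<\delta/4\}$. Since $\nu_j$ is a median,

$$0\le\int\big(d(v,y)-d(\nu_j,y)\big)Q_j(dy)\le-q\delta/2+(1-q)\delta .$$

So $q\le2/3$. Given $y_n$, a core index $n$ therefore fails to be exposed with probability at most $\epsilon=2(2/3)^h$.

Fix a residue class modulo $2h+1$, and condition on the observations at its core indices. The events of being exposed are then independent. Order these indices by decreasing $\rho_n$. The probability that at least half of the first $k$ are not exposed is at most $2^k\epsilon^{k/2}$. Hence the probability that this happens for some $k\ge1$ is at most $4\sqrt\epsilon$. Summing over the $2h+1$ classes proves the lemma. □

*Proof of Theorem 8.* We may assume $m\ge3$. Let $h=\lfloor(m-1)/2\rfloor$. The constants $c$ and $C$ below do not depend on $C_*$, which is chosen last.

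*Step 1: the good event.* For $\tau\in2^{\mathbb Z}$, let $r_\tau=\tau^{1/p}/2$. Let $O_\tau$ be the set of core indices with $\rho_n>r_\tau$; we call them outliers. Conditionally on $O_\tau$, the maximal runs of the remaining core indices are independent $\tau$-blocks. Denote the quantities of Proposition 6 for these blocks by $\mathcal V_\tau$, $\mathcal K_\tau$ and $H_\tau$, all zero if there is no block. The inequality

$$\mathcal V_\tau\le\mathcal K_\tau/\lambda+m+|O_\tau|\tag{A.11}$$

fails for some $\tau$ with probability at most

$$\mathbb E\sum_\tau e^{-\lambda(m+|O_\tau|)}\,\psi(H_\tau/\tau).$$

The sets $O_\tau$ are nested. Scales with the same value of $|O_\tau|$ therefore have the same blocks and the same $H_\tau$. Grouping the scales accordingly and using (3), we bound the sum by $Ce^{-\lambda m}$.

From now on we assume (A.11) for all $\tau$, together with the conclusion of Lemma 7. This has probability at least $1-Ce^{-cm}$. The rest of the proof is deterministic.

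Let $\gamma,\gamma',x,x'$ be as in the theorem, and write

$$\omega=\gamma/\gamma'\le1/(C_*m),\qquad\sigma=\sigma_m(x),\qquad\Delta=\|\nabla x\|_0-\|\nabla x'\|_0\ge0 .$$

Choose $\tau\in2^{\mathbb Z}$ with $512\gamma\le\tau<1024\gamma$, and drop the subscript $\tau$. By Lemma 1(i), two observations in the same segment of $x$ are within distance $2(2\gamma)^{1/p}\le r/4$. An exposed outlier therefore lies in a segment of length less than $m$. Hence $|O|\le2\sigma$.

*Step 2: a bound for $\mathcal V$.* For a block $A$, let $v_A=(V(A)-C_0)_+$. By (A.7) and Lemma 1(ii), $j_{x'}(A)\le2+C\omega(V(A)+1)$. The left-hand side is an integer, so for large $C_*$ it is at most $2$ whenever $V(A)\le2C_0$. In all cases, therefore,

$$j_{x'}(A)\le2+C\omega v_A.\tag{A.12}$$

Also $j_x(A)\ge K(A)-1$ by Lemma 1(i).

Suppose that $k\ge1$ blocks have $K(A)>7$. The jumps outside these blocks are carried by at most $k+1\le2k$ intervals, and Lemma 1(iii) applies to each of them. Thus

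$$\Delta\ge\sum_{K(A)>7}\big(K(A)-3-C\omega v_A\big)-4k\ge\mathcal K-C\omega\mathcal V.$$

The inequality $\Delta\ge\mathcal K-C\omega\mathcal V$ also holds if $k=0$. We insert it into (A.11) and absorb the term $C\omega\mathcal V/\lambda$, which is possible for large $C_*$. This gives

$$\mathcal V\le C(\Delta+m+\sigma).\tag{A.13}$$

*Step 3: adjusting the true partition.* Call a jump of $x$ *regular* if both adjacent segments have length at least $m$. At most $2\sigma$ jumps are irregular. Regular jumps are more than $2h$ away from each other and from $0$ and $N$.

For each regular jump within distance $h$ of $\{t_1,\dots,t_J\}$, move a nearest $t_j$ onto it. Different regular jumps move different $t_j$, and the strict order of the $t_j$ is preserved. We obtain a partition into intervals $\tilde S_0,\dots,\tilde S_J$ with three properties:

- $\tilde S_j$ consists of the core of $S_j$ and at most $4h$ further indices;
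- the centre of $\tilde S_j$ is within distance $m$ of the midpoint of $S_j$;
- a regular jump inside $\tilde S_j$ lies between two indices of the core.

Call $\tilde S_j$ *clean* if it contains no outlier and no irregular jump. At most $4\sigma$ parts are not clean.

Let $\tilde S_j$ be clean. Either it lies in a single segment of $x$, or every segment that meets it contains one of its core indices. In the second case all its observations are within $5r/4$ of $\nu_j$. In both cases $d(y_n,y_{n'})^p\le2\tau$ on $\tilde S_j$. Its core $A$ is a block or is empty, in which case we put $v_A=0$. Lemma 2(iii) gives

$$H(\tilde S_j)\le C\gamma\,(v_A+m).$$

Call a part *good* if it is clean and $H(\tilde S_j)\le\eta\gamma'$. For large $C_*$, a clean part that is not good has $v_A\ge c/\omega$. So at most $4\sigma+C\omega\mathcal V$ parts are not good.

*Step 4: counting.* By Lemma 3, a segment of $x'$ that meets only good parts contains the centre of some $\tilde S_j$. We match it with $S_j$. Different segments receive different partners. Hence $F_m(x')$ is at most the number of segments of $x'$ that meet a part which is not good.

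Cut these parts at the ends of their cores, on both sides of each outlier, and at the irregular jumps outside the cores. This produces at most $C(\sigma+\omega\mathcal V)$ intervals. Each of them is a block or lies within one segment of $x$. By (A.12) and Lemma 1(iii), a block $A$ meets at most $3+C\omega v_A$ segments of $x'$, and any other of these intervals meets at most three. With (A.13), we get

$$F_m(x')\le C(\sigma+\omega\mathcal V)\le C(\sigma+\omega\Delta)+C\omega m .$$

For large $C_*$ the last term is at most $1/2$. Since $F_m(x')$ is an integer, it follows that $F_m(x')\le2C(\sigma+\omega\Delta)$. This is (1). □

*Proof of Theorem 10.* By independence,

$$\sum_j\mathbb P\big(W(S_j)>\tau\big)\le-\log(1-\beta)\le2\beta.$$

By Proposition 4, with probability at least $1-C\beta$ all true segments satisfy $H(S_j)\le\eta\gamma_0$, where $\gamma_0$ is an absolute multiple of $\tau$. If the constant in the hypothesis is large enough, we may also assume $g_{\min}>18R\gamma_0$.

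Let $x$ minimize $P_\gamma$ for some $\gamma\in[\gamma_0,R\gamma_0]$. By Lemma 3, every segment of $x$ contains the centre of a true segment. By (A.1), no segment contains at least a quarter of each of two neighbouring true segments.

A segment that contains the centre of $S_j$ and meets a neighbour of $S_j$ contains at least half of $S_j$. It therefore contains less than a quarter of that neighbour, and misses its centre. So every segment contains exactly one centre. It follows that $x$ has $J$ jumps, located as claimed, and that all its segments have length at least $m$.

Consequently $\gamma\mapsto\min P_\gamma$ is affine on $[\gamma_0,R\gamma_0]$. The minimizer computed for this piece has the properties just listed and is persistent. On the event of Corollary 9, it is the one selected. □

*Proof of Corollary 11.* Let $\zeta_n(u)=d(u,\varepsilon_n)-|\varepsilon_n|$ and $\Phi(u)=\mathbb E\zeta_n(u)$. Then

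$$|\zeta_n(u)-\Phi(u)|\le2\min\{|u|,\,|\varepsilon_n|+b\},$$

so this centred variable is sub-exponential with scale $C\min\{|u|,b\}$. For $\theta=c\kappa/b$, the assumption on $\Phi$ gives

$$\mathbb E\,e^{-\theta(\zeta_n(u)-\Phi(u))}\le\exp\big(C\theta^2\min\{|u|,b\}^2\big)\le e^{\theta\Phi(u)/2}.$$

For a fixed interval $A$ and fixed $u$, the inequality

$$\sum_{n\in A}\zeta_n(u)\ge|A|\,\Phi(u)/2-\tau\tag{A.14}$$

therefore fails with probability at most $e^{-\theta\tau}$.

With probability at least $1-2/N$, all $|\varepsilon_n|\le2b\log N$. Then (A.14) holds for $|u|\ge8b\log N$, because each summand is at least $|u|/2\ge\Phi(u)/2$. For the remaining $u$, we take a union bound over all intervals and a grid of mesh $b/N$, and use that both sides are $N$-Lipschitz in $u$. With $\tau=C\kappa^{-1}b\log N$, it follows that (A.14) holds for all $A$ and $u$ with probability at least $1-C/N$.

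On this event $W_{\max}\le\tau$. Every point of $X$ is at distance at least $\delta_j/2$ from one of the two levels at $t_j$. Hence

$$g_{\min}\ge\frac\kappa8\min_j\Big(\min\{|S_{j-1}|,|S_j|\}\,\min\{\delta_j,\delta_j^2/b\}\Big)-\tau .$$

Theorem 10 now applies with $\beta=C/N$. If this exceeds $1/2$, the claim is void after enlarging $C$. □

*Proof of Proposition 12.* In (i) and (ii), the data are uniform on two points at distance one, which we denote by $0$ and $1$.

(i) Let $N=2m$. With probability $4^{-m}$, the data consist of $m$ zeros followed by $m$ ones. Then $x=y$ is a minimizer for all sufficiently small $\gamma$.

(ii) Let $k=\lceil8R\rceil$ and $N=2kl$, with $l\ge m$ large. Consider the walk $Z_n=\sum_{i\le n}(1-2y_i)$ on $2k$ consecutive windows of length $l$. On each of the first $k$ windows, we require that it rises by at least $\sqrt l$ and falls by at most $\sqrt l$ on any subinterval. On each of the last $k$, we require the same of $-Z$. By Donsker's theorem and independence, this has probability at least $c^{2k}\ge e^{-CR}$.

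On this event $Z$ has a maximum at some $n^*\in[(k-1)l,(k+1)l]$. It falls by at most $2\sqrt l$ on any interval before $n^*$, and rises by at most $2\sqrt l$ on any interval after $n^*$. Let $x$ equal $0$ up to $n^*$ and $1$ afterwards. Every interval has a median in $\{0,1\}$, so it suffices to compare the data term of $x$ with those of $\{0,1\}$-valued signals:

- a constant signal loses at least $k\sqrt l$;
- a signal with one jump from $0$ to $1$ gains nothing, by the choice of $n^*$;
- a signal with one jump from $1$ to $0$ loses at least $k\sqrt l$ on one side of $n^*$ and gains at most $2\sqrt l$ on the other;
- a signal with $q\ge2$ jumps gains at most $2(q+2)\sqrt l\le8(q-1)\sqrt l$.

Thus $x$ is a minimizer for $8\sqrt l\le\gamma\le k\sqrt l$, and it is persistent.

(iii) Choose $k\ge\max\{m,2\}$ with $2k-2\ge3R$. Let $X$ consist of the points $1,\dots,M$ and all their $k$-element subsets, with the shortest-path metric of the incidence graph. Two distinct points have distance $2$. A subset has distance $1$ from its members and distance $3$ from the other points.

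Take $N=2k$ observations uniform on $\{1,\dots,M\}$. They are distinct with probability tending to one as $M\to\infty$. In that case the smallest data term of a segment of length $l$ is $0$ for $l=1$, is $l$ for $2\le l\le k$, and is $\min\{2l-2,\,3l-2k\}\ge l$ for $l>k$.

The split into two halves has value $2k+\gamma$, and no other signal with one jump is better. A constant has value at least $4k-2$. A signal with $q\ge2$ jumps has value at least $2k-(q+1)+q\gamma$. So the split into halves is a minimizer for $3\le\gamma\le2k-2$, and it is persistent. □
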